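# A Short Proof That Resource and Task Gradients Are Optimal Discounts When the Offline Optimum Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Spivey proved that if an assignment problem has a unique optimal solution, then the greedy online algorithm recovers it once each contribution is discounted by the resource and task gradients of that solution. We give a short, self-contained proof. It rests on one strict inequality, which we obtain by coloring the edges of paths and even cycles alternately. Neither Shapley's theorem on complements nor linear programming duality is needed.

*Keywords:* Assignment problem, Online assignment problem, Online matching, Edge coloring

## 1. Introduction

Consider a pool of resources, each able to serve one task, and a list of tasks revealed one at a time. A task must be given a free resource as soon as it appears, or else be turned away for good. Giving resource $r$ to task $l$ earns $c_{rl}$, and we want the total to be as large as possible. This is the *online assignment problem*; see [1, 2] for early work on online matching.

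The greedy algorithm can do badly here, since it will spend a resource on a poor task even when a much better one is about to arrive. Spivey and Powell [3] counter this by charging a discount $d_{rlt}$ for assigning $r$ to $l$ at time $t$. Two of their choices are $d_{rlt}=v_{r,t+1}$ and $d_{rlt}=v_{r,t+1}+v_{l,t+1}$, where the *gradients* $v_{r,t+1}$ and $v_{l,t+1}$ measure what $r$ and $l$ would be worth one period later. (Section 2 has the definitions.)

Suppose that the offline optimum is unique and that the gradients are computed from it. Spivey and Powell [4] showed that the first discount then leads the greedy algorithm to that optimum. Spivey [5, Theorem 2] proved the same for the second discount and deduced the earlier result from it. His argument, the only proof of this theorem that we know of, consists of three claims. Two of them rely on Shapley's theorem [6] that resources and tasks are complements.

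Related results concern prices that steer arriving buyers to an optimal matching. Cohen-Addad, Eden, Feldman, and Fiat [7] construct such prices, and Bérczi, Bérczi-Kovács, and Szögi [8] obtain them more simply from a strictly complementary dual solution. Those prices are designed for the purpose, whereas Spivey's theorem is about a prescribed discount.

The contribution of this note is a simpler proof of Spivey's theorem, under the same hypotheses. We look at the gradients at time $t$ rather than at time $t+1$. When the optimum is unique, they satisfy
$$v_{rt}+v_{lt}>c_{rl}$$
for *every* remaining resource and task, whether or not the optimum pairs them. This one inequality explains both why the greedy algorithm accepts the right assignments and why it turns away the right tasks, and it has a direct proof of a few lines.

(The coloring step in that proof is classical: it is the degree-two case of Kőnig's edge-coloring theorem [9]. From [5] we keep the induction on time, the one-line bound on competing resources, and the route to Corollary 1. All of these are proved in full below.)

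## 2. The discount functions

The resources form a finite set $R$ and the tasks a finite set $L$, disjoint from $R$. The contributions $c_{rl}$ are arbitrary real numbers. A *network* is a subset $S$ of $R\cup L$. A *matching in* $S$ is a possibly empty set of disjoint resource–task pairs $rl$ drawn from $S$, and its *value* is the sum of their contributions. We write $C(S)$ for the largest value of a matching in $S$ and call a matching of that value *optimal*. Enlarging a network cannot decrease $C$. Expressions such as $S+l$, $S-r$, and $S-rl$ denote the addition or removal of the elements named.

The offline problem asks for an optimal matching in $R\cup L$. In the online problem all resources are available at the start, and one task arrives at each time $t=1,\dots,|L|$. When $l$ arrives at time $t$, assigning an available resource $r$ to it scores $c_{rl}-d_{rlt}$, and leaving it unassigned scores $0$. The *greedy algorithm with discount* $d$ takes an option of highest score.

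The gradients are defined from an optimal offline matching $M^*$. Put $S_1=R\cup L$. If $l$ is the task arriving at time $t$, put
$$
S_{t+1}=\begin{cases} S_t-rl & \text{if } M^* \text{ assigns } r \text{ to } l;\\ S_t-l \ \text{ or } \ S_t & \text{if } M^* \text{ leaves } l \text{ unassigned.}\end{cases}
$$
(We allow either choice in the second line because both occur in [5]. The formal definition there drops an unassigned task, while the proofs of Claim 3 and Corollary 1 retain it. Our argument is the same for both.) The *gradient* of a resource or task $i$ at time $t$ is
$$v_{it}=C(S_t\cup\{i\})-C(S_t\setminus\{i\})\ge 0.$$

## 3. Proofs

We begin with the inequality.

**Lemma 1.** *If a network $T$ has exactly one optimal matching, then for every resource $r$ and task $l$ in $T$,*
$$C(T-r)+C(T-l)+c_{rl}<2C(T). \tag{1}$$

*Proof.* Superimpose an optimal matching in $T-r$, an optimal matching in $T-l$, and the edge $rl$, keeping both copies of any repeated edge. This gives a bipartite multigraph whose total value is the left side of (1). Every vertex has degree at most two, since $r$ and $l$ are each missed by one of the two matchings. The components are therefore paths and even cycles (a doubled edge being a cycle of length two), and coloring their edges alternately splits the multigraph into two matchings in $T$. The edge $rl$ occurs exactly once, so these two matchings are different. Hence they are not both optimal, and their values sum to less than $2C(T)$. □

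Spivey's theorem now follows from the definitions.

**Theorem 1** (Spivey [5])**.** *Suppose that $M^*$ is the only optimal offline matching. Then the greedy algorithm with discount $d_{rlt}=v_{r,t+1}+v_{l,t+1}$ produces $M^*$.*

*Proof.* Assume inductively that the algorithm has followed $M^*$ before time $t$, so that the available resources are those in $S_t$. Let $l$ arrive at time $t$, and write $T=S_t$ and $S=S_{t+1}$.

Each pair of $M^*$ lies inside $T$ or is disjoint from it. Those inside form the only optimal matching in $T$, since any other matching in $T$ that was at least as good could replace them in $M^*$. Thus Lemma 1 applies, and it says that
$$v_{rt}+v_{lt}>c_{rl}\quad\text{for every available } r. \tag{2}$$

*Case 1: $M^*$ assigns $r$ to $l$.* Then $S=T-rl$ and $C(S)=C(T)-c_{rl}$, so
$$
\begin{aligned}
v_{r,t+1}&=C(T-l)-C(S)=c_{rl}-v_{lt},\\
v_{l,t+1}&=C(T-r)-C(S)=c_{rl}-v_{rt}.
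\end{aligned}
$$
Hence $r$ scores $v_{rt}+v_{lt}-c_{rl}$, which is positive by (2). Any other available resource $r'$ lies in $S$, and adding $r'l$ to a matching in $S-r'$ gives a matching in $S+l$. Therefore
$$d_{r'lt}=C(S+l)-C(S-r')\ge c_{r'l}.$$
So $r$ is the only option with a positive score, and the algorithm takes it.

*Case 2: $M^*$ leaves $l$ unassigned.* Then $C(T-l)=C(S)=C(T)$, so $v_{lt}=v_{l,t+1}=0$. For every available $r$, the inclusion $S\subseteq T$ and (2) give
$$d_{rlt}=C(S)-C(S-r)\ge C(T)-C(T-r)=v_{rt}>c_{rl}.$$
Every assignment has a negative score, and the algorithm leaves $l$ unassigned. □

The result for resource gradients alone comes with it.

**Corollary 1** (Spivey and Powell [4])**.** *Suppose that $M^*$ is the only optimal offline matching. Then the greedy algorithm with discount $d_{rlt}=v_{r,t+1}$ produces $M^*$.*

*Proof.* Repeat the induction above. Omitting the task gradient raises the score of every assignment at time $t$ by the same amount $v_{l,t+1}\ge 0$. In Case 1 the score of $r$ stays positive and strictly highest. In Case 2 the amount is zero. □

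## 4. Final comments

The proof in [5] obtains its two strict inequalities (Claims 1 and 3) separately, each time combining Shapley's weak inequality with a comparison based on uniqueness. The first also requires following $r$ and $l$ to their partners, if any, in two auxiliary networks. Here both come from (2). Including the edge $rl$ in the multigraph before coloring makes strictness automatic, because an edge that occurs once cannot receive both colors.

No work has been moved into a cited result. In fact, the coloring in Lemma 1 also proves the theorem of Shapley that [5] quotes. Take $T=S+rl$ with $r,l\notin S$, and drop the uniqueness assumption. The color class containing $rl$ has value at most $C(S)+c_{rl}$, and the other has value at most $C(T)$. Hence $C(S+r)+C(S+l)\le C(S)+C(S+rl)$.

We close with the questions raised in [5].

- What happens when the offline optimum is not unique? The coloring gives a partial answer. Suppose that in Case 1 both $r$ and another resource $r'$ score zero. The score of $r'$ shows that some optimal matching in $S+l=T-r$ contains $r'l$; use this one in the construction of Lemma 1. The score of $r$ shows that the two sides of (1) are equal, so both color classes are optimal in $T$. One of them contains $r'l$, so the choice of $r'$ can still be completed to an optimal offline matching. We do not claim that the algorithm will find this completion if it keeps the discounts computed from $M^*$.

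- Which other discounts make the greedy algorithm exact, and are there analogues for the transportation and bottleneck assignment problems? We do not address these questions here.
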